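# Exponential Smoothing Finds Minimal Cardinality Solutions of a Lipschitz Inequality for Most Tolerances

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bradley, Mangasarian and Rosen showed that, in concave minimization on a polyhedral set, a count of nonzero components can be replaced by the sum of the terms $1-\exp(-\alpha|s_i|)$ for some finite $\alpha$. The required $\alpha$ can be arbitrarily large, and on a disc no $\alpha$ works. We show that both difficulties are confined to a small set of right-hand sides. Let $g$ be any function with Lipschitz constant $\Lambda$ in the 1-norm, and fix $\alpha>0$. For all tolerances $t$ outside a set of measure at most $\Lambda(k+1)\ln(k+1)/\alpha$, if $g(s)\le t$ has a solution with at most $k$ nonzeros, then every global minimizer of the smooth sum under this constraint has minimal cardinality. The bound involves no convexity, dimension or condition number. It is asymptotically sharp as $k\to\infty$, even for polyhedral constraints. It extends to matrix rank and, with a prescribed objective error, to weighted problems with a nonnegative Lipschitz objective. For a concave Lipschitz objective and normalized linear inequalities on a box, Gaussian noise in the right-hand side and in the linear part of the objective makes the smoothing exact, with high probability, for all $\alpha$ above a polynomial bound.

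**Keywords** Minimal cardinality, exact smoothing, concave minimization, smoothed analysis

## 1 Introduction

When a linear system $Ax=b$ is known only up to measurement error, one often asks for the simplest vector that explains the data within a tolerance $t$:

$$\min_{x\in R^n}\{\mathrm{card}(x)\mid \|Ax-b\|\le t\}.\tag{1}$$

This is an instance of the problem

$$\min_{s\in S}\ F(s):=f(s)+\mu h'|s|_*,\tag{2}$$

where $\mu>0$, $h\ge0$, and $|s|_*$ has a one where $s$ is nonzero and a zero elsewhere. Bradley, Mangasarian and Rosen [3] proposed to solve (2) through its smooth approximation

$$\min_{s\in S}\ F_\alpha(s):=f(s)+\mu\sum_{i=1}^n h_i\big(1-\exp(-\alpha|s_i|)\big),\qquad \alpha>0.\tag{3}$$

Their principal result [3, Theorem 2.1] assumes that $f$ is concave and bounded below on a polyhedral set $S$ containing no lines. It concludes that (2) and (3) share a solution for some sufficiently large $\alpha$.

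The proof rests on the finiteness of a vertex set, as do many of its extensions. Rinaldi, Schoen and Sciandrone [14] treated other smooth concave functions, and Le Thi, Pham Dinh, Le and Vo [9] a general family of approximations. Fung and Mangasarian [8] treated the functions $|s_i|^p$. For these, explicit data-dependent bounds on $p$ are due to Peng, Yue and Li [12] for linear equations, and to Yang, Chen and Xiang [17] for (1) with the 1-norm.

A second line of work uses penalties that equal 1 beyond a finite argument [2, 9, 10]. The closest result to ours is that of Liu, Bi and Pan [10], which covers nonpolyhedral sets and matrix rank. When the minimal cardinality is $k$, their threshold is inversely proportional to a lower bound on the $k$th largest magnitude of a feasible point. The penalty in (3) never reaches 1, and is not covered by this approach.

There are two obstacles to improving the theorem of [3] on every instance. The required $\alpha$ is unbounded over line segments in the unit square, and no $\alpha$ is exact on a certain disc (Example 2.4 below). We show that such instances are rare in every family $S=\{s\mid g(s)\le t\}$ with $g$ Lipschitz.

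Our principal result (Theorem 2.2) gives the following for the pure cardinality problem. Let $\Lambda$ be a Lipschitz constant of $g$ in the 1-norm. Among the $t$ at which the minimal cardinality is at most $k$, those at which some solution of (3) fails to solve (2) have measure at most

$$\frac{\Lambda\,(k+1)\ln(k+1)}{\alpha}.\tag{4}$$

Thus $\alpha$ can be chosen in advance from $k$, $\Lambda$ and the uncertainty in $t$ alone. For general weights and a nonnegative Lipschitz $f$, the theorem bounds the measure of the $t$ at which the objective error is $\eta$ or more, and the dependence on $\eta$ is logarithmic. Theorem 2.5 shows that the leading constant in (4) is best possible as $k\to\infty$.

In Section 3 we return to concave objectives and polyhedral sets. For a Lipschitz objective and normalized inequalities on a box, Theorem 3.3 shows that after a Gaussian perturbation every solution of (3) solves (2), with high probability, for all $\alpha$ above a polynomial bound. The unperturbed data are real numbers subject to no nondegeneracy assumption. Section 4 applies Theorem 2.2 to (1) in any norm and to rank minimization.

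Several of our tools have a history. Clarke [6] used monotonicity of the optimal value to show that inequality-constrained programs are calm for almost all right-hand sides, and Burke [4] related calmness to exact penalization. The quantitative form that we need is a version of the rising sun lemma of Riesz [13]. Lower bounds on the nonzero components of minimizers are familiar for unconstrained problems [5]. The perturbation model of Section 3 follows Spielman and Teng [16], and the use of a random gap between the best and second best candidates follows Beier and Vöcking [1]. Average-case thresholds for a different question, the exact regularization of linear programs, are studied in [7].

We close this section with our notation. A prime denotes the transpose, $e$ is a vector of ones, and $B_j$ is row $j$ of a matrix $B$. We write $\psi(z)=1-\exp(-z)$, which is increasing, concave and subadditive on $[0,\infty)$. The set $P=\{i\mid h_i>0\}$ of penalized indices is assumed nonempty, and

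$$\nu:=\mu\min_{i\in P}h_i,\qquad H:=\mu e'h,\qquad \mathrm{supp}(s):=\{i\in P\mid s_i\neq0\}.$$

The vector $s^{(i)}$ is $s$ with component $i$ set to zero. Lebesgue outer measure on the line is denoted by $\mathrm{meas}$. A solution of a minimization problem always means a global solution. We use throughout the inequality $F_\alpha\le F$.

## 2 The Parametric Minimization Problem

We study (2) and (3) on the sets

$$S(t):=\{s\in X\mid g(s)\le t\},\qquad t\in R,\tag{5}$$

where $X\subset R^n$, $g:X\to R$ and $f:X\to[0,\infty)$. Any $f$ that is bounded below can be made nonnegative by adding a constant. Our only structural assumption is that, for some $L,\Lambda\ge0$ and all $s\in X$ and $i\in P$,

$$s^{(i)}\in X,\qquad f(s^{(i)})\le f(s)+L|s_i|,\qquad g(s^{(i)})\le g(s)+\Lambda|s_i|.\tag{6}$$

This holds if $f$ and $g$ are Lipschitz and $X$ is $R^n$, an orthant, or a box containing the origin. A system $Bs\le d+te$ corresponds to $g(s)=\max_j(B_js-d_j)$ and $\Lambda=\max_{j,i}|B_{ji}|$. Every nonempty closed set is $S(0)$ when $X=R^n$ and $g$ is the 1-norm distance to the set.

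Let $v(t)$ and $v_\alpha(t)$ be the infima of $F$ and $F_\alpha$ on $S(t)$. Both are nonincreasing in $t$, and $0\le v_\alpha\le v$. For $W,\eta>0$ define the exceptional set

$$E(\alpha,W,\eta):=\{t\mid v(t)\le W,\text{ and some minimizer }s\text{ of }F_\alpha\text{ on }S(t)\text{ has }F(s)\ge v(t)+\eta\}.\tag{7}$$

We shall show that $v_\alpha$ falls steeply to the right of every exceptional $t$. A bounded monotone function can do so only on a small set, by the following form of the lemma of Riesz [13].

**Lemma 2.1 Measure of the Points of Steep Descent** *Let $G$ be nonincreasing on an interval $J$ that is unbounded to the right, with values in an interval of length $W$. Let $K>0$ and $E\subset J$. If each $t\in E$ admits a $u>0$ with $G(t)-G(t+u)\ge Ku$, then $\mathrm{meas}\,E\le W/K$.*

**Proof** Fix $0<\kappa<K$ and put

$$D(t):=\inf_{u\ge0}\big(G(t+u)+\kappa u\big),\qquad t\in J.$$

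Then $D$ is nonincreasing and $\inf G\le D\le G$. Also

$$D(t)+\kappa t=\inf_{r\ge t}\big(G(r)+\kappa r\big)\tag{8}$$

is nondecreasing. Hence $D$ is Lipschitz and $\int_J|dD/dt|\,dt\le W$.

Let $t\in E$ be a point of continuity of $G$, and take $u$ as in the hypothesis. Since $\kappa<K$, the inequality

$$G(t+u)+\kappa(t+u)<G(r)+\kappa r$$

holds at $r=t$, and hence for all $r$ near $t$. Such $r$ do not affect the infimum in (8), so (8) is constant on a right neighborhood of $t$. Therefore $dD/dt=-\kappa$ at $t$ if the derivative exists.

The function $G$ has at most countably many discontinuities, and $D$ is differentiable almost everywhere. It follows that $\kappa\,\mathrm{meas}\,E\le W$. Let $\kappa\uparrow K$. $\square$

We can now prove our principal result.

**Theorem 2.2 Exactness and Accuracy of the Smoothing for Most Tolerances** *Let $f\ge0$ on $X$, let (6) hold, and for $W,\eta>0$ put*

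$$\omega:=\Big(1+\frac{\eta}{W}\Big)\ln\Big(1+\frac W\eta\Big).\tag{9}$$

*If $\nu\alpha>L\omega$, then*

$$\mathrm{meas}\,E(\alpha,W,\eta)\le\frac{\Lambda W\omega}{\nu\alpha-L\omega},\tag{10}$$

*and $E(\alpha,W,\eta)$ is empty when $\Lambda=0$.*

*In particular let $f=0$, $h=e$, $\mu=1$, $\alpha>0$, and let $k$ be a positive integer. Then for all $t$ outside a set of measure at most (4) the following holds: if $S(t)$ contains a point with at most $k$ nonzeros, every solution of the smooth problem (3) on $S(t)$ solves the nonsmooth problem (2) on $S(t)$.*

**Proof** We may assume that $J:=\{t\mid v(t)\le W\}$ is nonempty. It is then an interval unbounded to the right, on which $0\le v_\alpha\le W$. Let $t\in E(\alpha,W,\eta)$ and let $s$ be as in (7). Split the penalty at $s$ into its smooth part and the remainder:

$$\pi:=\mu\sum_{i\in\mathrm{supp}(s)}h_i\psi(\alpha|s_i|),\qquad \zeta:=\mu\sum_{i\in\mathrm{supp}(s)}h_i\exp(-\alpha|s_i|).$$

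Since $f\ge0$ and $F_\alpha(s)=v_\alpha(t)\le v(t)$, we have

$$\pi\le W,\qquad \zeta=F(s)-F_\alpha(s)\ge\eta.\tag{11}$$

In particular $\mathrm{supp}(s)$ is nonempty. Choose $i\in\mathrm{supp}(s)$ for which $z:=|s_i|$ is least. Then $\zeta\le\exp(-\alpha z)(\pi+\zeta)$, and (11) gives

$$0<\alpha z\le\ln(1+\pi/\zeta)\le\ln(1+W/\eta).$$

By concavity, $x/\psi(x)$ is nondecreasing for $x>0$. Its value at $x=\ln(1+W/\eta)$ is $\omega$. Hence

$$\psi(\alpha z)\ge\alpha z/\omega.\tag{12}$$

Now delete component $i$. By (6), $s^{(i)}\in S(t+\Lambda z)$. By (6) and (12),

$$v_\alpha(t+\Lambda z)\le F_\alpha(s^{(i)})\le F_\alpha(s)+Lz-\nu\psi(\alpha z)\le v_\alpha(t)-\frac{\nu\alpha-L\omega}{\omega}\,z.\tag{13}$$

If $\Lambda=0$ this is impossible, so the exceptional set is empty. If $\Lambda>0$, apply Lemma 2.1 with $G=v_\alpha$, $u=\Lambda z$ and $K=(\nu\alpha-L\omega)/(\Lambda\omega)$ to obtain (10).

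In the special case $F$ is integer valued, so a feasible point that does not solve (2) has $F(s)\ge v(t)+1$. Take $W=k$, $\eta=1$, $L=0$ and $\nu=1$. Then $W\omega=(k+1)\ln(k+1)$, and (10) becomes (4). $\square$

Note that $\omega\le1+\ln(1+W/\eta)$. Hence, when $\Lambda>0$, the exceptional set has measure at most a given $\Delta>0$ as soon as

$$\alpha\ge\frac1\nu\Big(L+\frac{\Lambda W}{\Delta}\Big)\Big(1+\ln\Big(1+\frac W\eta\Big)\Big).$$

For a fixed exceptional measure, the guaranteed error $\eta$ thus decays exponentially in $\alpha$. The theorem also yields a finite-$\alpha$ statement that needs neither polyhedrality nor concavity. Call $I\subset P$ an *optimal support* at $t$ if the infimum of $F$ on $\{s\in S(t)\mid\mathrm{supp}(s)=I\}$ equals $v(t)$.

**Corollary 2.3 Finite Smoothing Parameter for Almost Every Tolerance** *Let $f\ge0$ on $X$, let (6) hold, and let $\alpha_j>0$ satisfy $\sum_j1/\alpha_j<\infty$. For almost every $t$ with $S(t)\ne\emptyset$ there is a $j_0$ such that, for all $j\ge j_0$, every solution of (3) on $S(t)$ with $\alpha=\alpha_j$ has an optimal support. If $f$ is constant, every such solution solves (2).*

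**Proof** Fix positive integers $W$ and $l$. By (10), $\mathrm{meas}\,E(\alpha_j,W,1/l)=O(1/\alpha_j)$ as $j\to\infty$. By the Borel-Cantelli lemma, almost every $t$ lies in only finitely many of these sets. Discard the null sets for all pairs $(W,l)$.

For a remaining $t$ with $S(t)\neq\emptyset$, choose $W\ge v(t)$. There are finitely many supports, so for some $l$ we have $F\ge v(t)+1/l$ at all feasible points whose support is not optimal. This proves the first claim. If $f$ is constant, $F$ depends only on the support, which proves the second. $\square$

The smooth solutions in question exist, for instance, when $X$ is compact and $f$ and $g$ are lower semicontinuous. We show next that the qualifications in these results are needed.

**Example 2.4 Limits of Exactness** Let $\mu=1$ and $h=e$.

(a) Let $f=0$, and let $S$ be the segment joining $(1,0)$ to $(\xi,\xi)$, where $0<\xi\le1/4$. The only solution of (2) is $(1,0)$. For $0<\alpha\le1/(4\xi)$ we have

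$$F_\alpha(\xi,\xi)\le2\alpha\xi\le\tfrac12\min\{1,\alpha\}<\psi(\alpha)=F_\alpha(1,0).$$

So no bound on $\alpha$ serves all polyhedral sets in the unit square.

(b) Let $f=0$, $X=R^2$, $g(s)=\|s-e\|_2$ and $t=1$. The solutions of (2) are $(0,1)$ and $(1,0)$, where $F_\alpha=\psi(\alpha)$. At the feasible points $(1-\sqrt{1-\xi^2},\,1-\xi)$ we have

$$F_\alpha=\psi(\alpha)-\alpha\exp(-\alpha)\,\xi+O(\xi^2)\quad\text{as }\xi\downarrow0.$$

So (2) and (3) have no common solution for any $\alpha$, and the null set in Corollary 2.3 cannot be removed.

(c) Let $S=[0,3]$ and $f(s)=(s-2)^2$. The only solution of (2) is $s=2$, where $F_\alpha$ has a positive derivative for every $\alpha$. For general $f$ one can therefore expect an exact support, but not an exact solution.

We now turn to the size of the bound. For $L=0$, $\Lambda=\nu=1$ and $W=N-\eta$, the right side of (10) is $N\ln(N/\eta)/\alpha$. This is asymptotically attained by the 1-norm residual of a linear system.

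**Theorem 2.5 Sharpness on Polyhedral Sets** *Let $\alpha>0$ and $0<\eta\le1$, let $2\le q<N$ be integers, and let $0<u<\ln(q/\eta)$. There exist a matrix $A$ whose columns have 1-norm at most 1, a vector $b$, and weights $h$ with least component 1, such that for $X=R^n$, $f=0$, $\mu=1$ and $g(s)=\|As-b\|_1$,*

$$E(\alpha,N-\eta,\eta)\supset\big[0,(N-q)u/\alpha\big).\tag{14}$$

*If $\eta=1$ then $h=e$. Consequently the supremum of $\mathrm{meas}\,E(\alpha,N-\eta,\eta)$ over such problems is $(1-o(1))\,N\ln(N/\eta)/\alpha$ as $N\to\infty$, uniformly in $\eta\in(0,1]$.*

**Proof** Dividing $s$, $b$ and $t$ by $\alpha$ turns an example with parameter 1 into one with parameter $\alpha$. So let $\alpha=1$. Since $q\psi(u)<q-\eta$, we can choose $C>2Nu$ and then $\xi>0$ such that

$$(q-\eta)\,\psi(C-2Nu)>q\,\psi(u),\qquad q\xi<\min\{1/2,\ \psi(C)/C\}.\tag{15}$$

Let $s=(x,y)\in R^N\times R^{q-1}$. Give $y_1$ the weight $2-\eta$ and all other variables the weight 1, so that $y$ has total weight $q-\eta$. Define

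$$g(x,y):=\sum_{i=1}^q|x_i+\xi y_1-u|+\sum_{i=q+1}^N|x_i-u|+\frac12\sum_{l=1}^{q-2}|y_l-y_{l+1}|.\tag{16}$$

By (15), every column of this system has 1-norm at most 1.

Fix $0\le t<(N-q)u$ and put $j=\lfloor t/u\rfloor$. Take $y=(u/\xi)e$, $x_i=0$ for $i\le q+j$, and $x_i=u$ for $i>q+j$. This point has $g=ju\le t$, so

$$v(t)\le N-j-\eta.$$

A feasible point with $y=0$ has at most $j$ zero components in $x$, and hence satisfies $F\ge N-j\ge v(t)+\eta$. To prove (14) it is therefore enough to show that (3) has a solution with $y=0$.

Let $(x,y)$ be feasible. Let $\tilde x_i$ be the projection onto $[0,u]$ of $x_i+\xi y_1$ for $i\le q$, and of $x_i$ for $i>q$. Then $(\tilde x,0)$ is feasible. We have $|\tilde x_i|\le|x_i|+\min\{u,\xi|y_1|\}$ for $i\le q$, and $|\tilde x_i|\le|x_i|$ for $i>q$. By subadditivity, the smooth penalty of $\tilde x$ exceeds that of $x$ by at most

$$q\,\psi(\min\{u,\xi|y_1|\}).\tag{17}$$

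We claim that the smooth penalty of $y$ is at least (17).

- If $|y_1|\le C$, it is at least $\psi(|y_1|)\ge|y_1|\psi(C)/C\ge q\xi|y_1|\ge q\psi(\xi|y_1|)$.
- If $|y_1|>C$, then feasibility gives $|y_l|\ge|y_1|-2t>C-2Nu$ for every $l$. By (15) the penalty exceeds $q\psi(u)$.

Thus $F_1(\tilde x,0)\le F_1(x,y)$. A minimizer of $F_1$ on the nonempty compact set $S(t)\cap([0,u]^N\times\{0\})$ therefore solves (3), which proves (14).

For the last assertion take $q=\lceil N/\ln N\rceil$ with $N$ large, and let $u\uparrow\ln(q/\eta)$. The ratio of the resulting lower bound to the upper bound (10) is

$$\Big(1-\frac qN\Big)\Big(1-\frac{\ln(N/q)}{\ln(N/\eta)}\Big)\ge\Big(1-\frac qN\Big)\Big(1-\frac{\ln\ln N}{\ln N}\Big),$$

which tends to 1. $\square$

The case $\eta=1$, $N=k+1$ shows that (4) is asymptotically sharp, including its constant.

## 3 The Concave Minimization Problem with Noisy Data

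For a concave objective on a polyhedral set we can ask for more, namely an exact solution for all large $\alpha$ simultaneously. In this section $f$ need not be nonnegative, and $v$ denotes the optimal value of (2).

Let $V$ be the finite set of vertices of the polyhedra $S\cap O$, where $O$ ranges over the closed orthants. These correspond to the vertices of the lifted set used in [3]. They need not be vertices of $S$: for $S=[-1,1]$ and $f=0$, the only solution of (2) or (3) is $0$. The next lemma is essentially the vertex argument of [3].

**Lemma 3.1 Reduction to Vertices** *Let $f$ be concave on $R^n$ and bounded below on a nonempty polyhedral set $S$. Then (2) and (3) each have a solution in $V$. For every solution $s$ of (3) there is a solution $w\in V$ of (3) with $F(w)=F(s)$.*

**Proof** A concave function that is bounded below on a nonempty polyhedral set containing no lines attains its minimum at a vertex [15, Corollary 32.3.4]. Applied to $F_\alpha$ on each nonempty $S\cap O$, this shows that (3) has a solution in $V$. For $s\in S$ we then have $F(s)\ge\min_VF_\alpha$. Letting $\alpha\to\infty$ gives $F(s)\ge\min_VF$, so (2) has a solution in $V$.

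Let $s\in S\cap O$ solve (3), and consider the face of $S\cap O$ that has $s$ in its relative interior. The concave function $F_\alpha$ attains its minimum on this face at a relative interior point, so it is constant on the face. Let $w$ be a vertex of the face. On the segment from $s$ to $w$ the concave summands of $F_\alpha$ have a constant sum, so each is affine there. Strict concavity of $\psi$ forces $s_i=w_i$ for $i\in P$. Hence $f(s)=f(w)$ and $F(s)=F(w)$. $\square$

Let $\delta,\gamma>0$ be such that, for all $w\in V$,

$$|w_i|\ge\delta\ \text{ for }i\in\mathrm{supp}(w),\qquad F(w)=v\ \text{ or }\ F(w)\ge v+\gamma.\tag{18}$$

Such numbers exist because $V$ is finite. Our bounds on them under noise will be exponentially small, so we need a threshold in which both occur only inside a logarithm. We obtain it by comparison with the capped 1-norm objective studied in [9]:

$$C_\beta(s):=f(s)+\mu\sum_{i=1}^nh_i\min\{1,\beta|s_i|\}.$$

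**Proposition 3.2 Transfer of Exactness from the Capped Penalty** *Under the hypotheses of Lemma 3.1, let (18) hold and let $\beta>0$ satisfy $C_\beta\ge v$ on $V$. Put $\theta:=\min\{1,\beta\delta\}$. Then every solution of (3) solves (2) whenever $\alpha>0$ and*

$$\alpha>\beta\ln\frac{2H}{\theta\gamma}.\tag{19}$$

**Proof** We first show that

$$\exp(-ay)\le(1-\min\{1,y\})^2+2\exp(-a)\qquad\text{for }a>0,\ y\ge0.\tag{20}$$

This is clear for $y\ge1$. The function $(\exp(x)-2)/x^2$ is increasing for $x>0$, because its derivative has the sign of $(x-2)\exp(x)+4\ge4-\exp(1)>0$. For $y<1$, comparing its values at $a(1-y)$ and $a$ gives

$$\exp(a(1-y))-2\le(1-y)^2\exp(a),$$

which is (20).

Let $z\ge\delta$ and put $r=\min\{1,\beta z\}$, so that $\theta\le r\le1$. Then $1-(1-r)^2=r+r(1-r)\ge(1-\theta)r+\theta$. Hence (20), with $a=\alpha/\beta$ and $y=\beta z$, yields

$$\psi(\alpha z)\ge(1-\theta)\min\{1,\beta z\}+\theta-2\exp(-\alpha/\beta).$$

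Let $w\in V$ solve (3). Summing over $\mathrm{supp}(w)$ with weights $\mu h_i$ gives

$$v\ge F_\alpha(w)\ge(1-\theta)C_\beta(w)+\theta F(w)-2H\exp(-\alpha/\beta).$$

Since $C_\beta(w)\ge v$, it follows from (19) that

$$F(w)-v\le\frac{2H}{\theta}\exp(-\alpha/\beta)<\gamma.$$

So $F(w)=v$ by (18). Lemma 3.1 extends this to all solutions of (3). $\square$

The choice $\beta=1/\delta$ is always permitted, because then $C_\beta=F$ on $V$. This recovers the finite exactness of [3, Theorem 2.1] on every instance. Under noise, Lemma 2.1 supplies a $\beta$ of polynomial size. We consider

$$S=\{s\in[-1,1]^n\mid Bs\le d+p\},\qquad f(s)=f_0(s)+c's,\tag{21}$$

where $B\in R^{m\times n}$, $m\ge1$ and $d\in R^m$. The components of $p$ and $c$ are independent normal variables with mean 0 and standard deviation $\sigma$.

**Theorem 3.3 Polynomial Smoothing Parameter under Noise** *In (21) let $|B_{ji}|\le1$ for all $j,i$, and let $0<\sigma\le1$. Let $f_0$ be concave on $R^n$, with 1-norm Lipschitz constant $L_0$ on $[-1,1]^n$. For $0<\rho<1$ put*

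$$L:=L_0+\sigma\sqrt{2\ln(8n/\rho)},\qquad W:=2nL+H,\qquad M:=m+3n,$$

$$\alpha_0:=\frac1\nu\Big(L+\frac{2W\sqrt m}{\sigma\rho}\Big)\ln\frac{128\,H\,M^{4n+5}}{(\sigma\rho)^3}.\tag{22}$$

*Then with probability at least $1-\rho$, either $S$ is empty or the following holds for all positive $\alpha>\alpha_0$: problem (3) has a solution in $V$, and every solution of (3) solves (2).*

**Proof** We exclude four events, each of probability at most $\rho/4$. We use the fact that a normal variable with standard deviation at least $\tau$ has density at most $1/(2\tau)$.

*The Lipschitz constant.* The normal tail bound shows that $\|c\|_\infty>L-L_0$ has probability at most $\rho/4$. Outside this event, $f$ has Lipschitz constant $L$ on $X=[-1,1]^n$, and the values of $F$ on $X$ lie in an interval of length $W$.

*The number $\beta$.* Fix such a $c$. Write $p=p^\perp+t_0e$ with $t_0=e'p/m$. The variable $t_0$ is normal with standard deviation $\sigma/\sqrt m$ and is independent of $p^\perp$. Fix $p^\perp$, and define $S(t)$ and $v(t)$ as in Section 2 with

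$$g(s)=\max_j\,(B_js-d_j-p_j^\perp).$$

Then $S=S(t_0)$. Put $K=2W\sqrt m/(\sigma\rho)$. By Lemma 2.1, the set of $t$ such that $S(t)\neq\emptyset$ and $v(t)-v(t+u)>Ku$ for some $u>0$ has measure at most $W/K$. So $t_0$ falls in this set with probability at most $W\sqrt m/(2\sigma K)=\rho/4$. This event is measurable in $(c,p)$, because the optimal value is lower semicontinuous in the data and $u$ may be taken rational.

Outside this event, if $S\neq\emptyset$, then

$$v(t_0)\le v(t_0+u)+Ku\qquad\text{for all }u\ge0.\tag{23}$$

Put $\beta=(L+K)/\nu$. Given $s\in S$, obtain $\tilde s$ by setting to zero the penalized components with $|s_i|<1/\beta$, and let $u=\|s-\tilde s\|_1$. Then $\tilde s\in S(t_0+u)$, and (23) gives

$$v=v(t_0)\le F(\tilde s)+Ku\le f(s)+\nu\beta u+\mu\sum_{|s_i|\ge1/\beta}h_i\le C_\beta(s).$$

So $\beta$ satisfies the hypothesis of Proposition 3.2.

*The number $\delta$.* Consider the $M$ equations $B_js=d_j+p_j$ and $s_i=a$, where $a\in\{-1,0,1\}$. Call a set $Q$ of $n$ of them a basis if its coefficient matrix $N_Q$ is nonsingular, and let $w^Q$ be its solution. There are at most $M^n$ bases, and every point of $V$ is some $w^Q$. Take an equation not in $Q$ and consider its residual at $w^Q$.

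- For $B_js=d_j+p_j$, the variable $p_j$ is independent of $w^Q$. The residual is normal with standard deviation at least $\sigma$.
- For $s_i=a$, when $Q$ contains an equation $s_i=\tilde a$, the residual has magnitude at least 1.
- For $s_i=a$, when $Q$ contains no such equation, let $r'$ be row $i$ of $N_Q^{-1}$. Multiplying it by column $i$ of $N_Q$ gives $\sum_jr_jB_{ji}=1$, where $j$ runs over the rows of $B$ in $Q$. Hence $\sum_jr_j^2\ge1/n$. The residual is $\sum_jr_jp_j$ plus a constant, so it is normal with standard deviation at least $\sigma/\sqrt n$.

Put $\delta=\sigma\rho/(4M^{n+2})$. The probability that some such residual has magnitude at most $\delta$ is at most $M^{n+1}\delta\sqrt n/\sigma\le\rho/4$.

Outside this event, every nonzero component of every $w^Q$ exceeds $\delta$ in magnitude. Moreover, for distinct bases $Q$ and $R$,

$$\|w^Q-w^R\|_2\ge\delta/\sqrt n.\tag{24}$$

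Indeed, an equation in $R\setminus Q$ has residual zero at $w^R$ and residual exceeding $\delta$ in magnitude at $w^Q$, and its coefficient vector has 2-norm at most $\sqrt n$.

*The number $\gamma$.* The preceding event depends only on $p$. Fix $p$ outside it and let $c$ be random. For distinct bases, $F(w^Q)-F(w^R)$ is $c'(w^Q-w^R)$ plus a constant. By (24) it is normal with standard deviation at least $\sigma\delta/\sqrt n$. Put $\gamma=\sigma\rho\delta/(4M^{2n+1})$. The probability that some such difference has magnitude at most $\gamma$ is at most $M^{2n}\gamma\sqrt n/(\sigma\delta)\le\rho/4$.

Suppose that none of the four events occurs and that $S\neq\emptyset$. By Lemma 3.1 the value $v$ is attained in $V$, so (18) holds. Since $K\ge H\ge\nu$, we have $\beta\ge1$ and hence $\theta\ge\delta$. Therefore

$$\frac{2H}{\theta\gamma}\le\frac{2H}{\delta\gamma}=\frac{128\,H\,M^{4n+5}}{(\sigma\rho)^3}.$$

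The conclusion follows from Lemma 3.1 and Proposition 3.2. $\square$

For $\mu=1$, $h=e$ and $L_0\le1$, the bound (22) is $n^2\sqrt m/(\sigma\rho)$ up to logarithmic factors. Without noise, Example 2.4(a) shows that no bound in terms of $m$ and $n$ exists for this class of problems.

## 4 Applications

### 4.1 Parsimonious Solutions of Corrupted Linear Systems

For problem (1), Theorem 2.2 gives a rule for choosing $\alpha$ that uses nothing about $A$ except its column norms.

**Corollary 4.1 Choice of the Smoothing Parameter for an Arbitrary Matrix** *Let $\|\cdot\|$ be any norm, and let the columns of $A$ have norm at most $\Lambda>0$. Suppose that $\|Ax-b\|\le t_0$ has a solution with at most $k$ nonzeros, where $k\ge1$. Let $\Delta>0$, $0<\rho<1$ and*

$$\alpha\ge\frac{\Lambda(k+1)\ln(k+1)}{\rho\,\Delta}.\tag{25}$$

*If $t$ is drawn uniformly from $[t_0,t_0+\Delta]$, then the problem*

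$$\min_{x\in R^n}\Big\{\sum_{i=1}^n\psi(\alpha|x_i|)\ \Big|\ \|Ax-b\|\le t\Big\}\tag{26}$$

*has a solution, and with probability at least $1-\rho$ all of its solutions solve (1) with the same $t$.*

**Proof** Given a feasible $x$, apply Lemma 3.1 to $\{\tilde x\mid A\tilde x=Ax\}$. This gives a feasible point that is no worse than $x$. Being a vertex, it uses linearly independent columns of $A$. The feasible points with that property form a bounded set, and the feasible set is closed, so (26) has a solution.

The function $g(x)=\|Ax-b\|$ satisfies (6), and $v(t)\le k$ for $t\ge t_0$. By (4) and (25), the exceptional $t$ in the interval have measure at most $\rho\Delta$. $\square$

The unconstrained problem of [3], which is to minimize $(1-\lambda)\|Ax-b\|_1+\lambda\,\mathrm{card}(x)$ with $0<\lambda<1$, has no exceptional set. Let $b\ne0$ and let the columns of $A$ have 1-norm at most $a$. Apply Theorem 2.2 with $g=0$, $t=0$, $\Lambda=0$, $L=(1-\lambda)a$ and $W=(1-\lambda)\|b\|_1$. Every smooth solution then has objective error less than $\eta$ whenever $\alpha>(1-\lambda)a\,\omega/\lambda$.

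### 4.2 Solutions of Least Rank

Smooth functions of the singular values $\sigma_i(Z)$ have been used to approximate rank in [11], where the analysis assumes a spherical section property of the measurements. Because Theorem 2.2 does not require $g$ to be convex, it applies to rank without any such assumption.

**Corollary 4.2 Exact Smoothing of Rank for Most Tolerances** *Let $G$ be a real function on $R^{n_1\times n_2}$ with Lipschitz constant $\Lambda$ in the nuclear norm. Let $\alpha>0$ and let $k$ be a positive integer. For all $t$ outside a set of measure at most (4) the following holds: if $G(Z)\le t$ has a solution of rank at most $k$, then every minimizer of $\sum_i\psi(\alpha\sigma_i(Z))$ subject to $G(Z)\le t$ has least rank among the feasible matrices.*

**Proof** Let $n=\min\{n_1,n_2\}$, and for $s\in R^n$ define

$$g(s):=\min\{G(U\,\mathrm{diag}(s)\,Y')\mid U\in R^{n_1\times n},\ Y\in R^{n_2\times n},\ U'U=Y'Y=I\}.$$

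The minimum is attained by compactness. Setting $s_i$ to zero changes $U\,\mathrm{diag}(s)\,Y'$ by a matrix of nuclear norm $|s_i|$, so (6) holds with $f=0$.

We have $g(s)\le t$ exactly when the components of $|s|$ are, in some order, the singular values of a feasible matrix. Hence the least feasible rank is $v(t)$, and the singular value vector of a smooth minimizer solves (3) on $S(t)$. Theorem 2.2 gives the result. $\square$

## 5 Conclusion

For most tolerances, exponential smoothing of the cardinality is exact under any Lipschitz constraint, with a parameter that does not depend on the dimension or the conditioning of the problem. Up to cardinality $k$, the exceptional tolerances have measure at most $\Lambda(k+1)\ln(k+1)/\alpha$, and this is asymptotically best possible. For concave Lipschitz objectives and normalized linear inequalities on a box, Gaussian noise in the right-hand side and the objective makes the finite parameter of [3] polynomially bounded with high probability.

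The exceptional set of Theorem 2.2 depends on $\alpha$, and Theorem 3.3 does not cover equality constraints. All of the results concern global solutions of the smooth problem. They do not assert that a local method, such as successive linearization, finds one.

## References

[1] R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing*, 35:855–881, 2006.

[2] S. Bi, X. Liu, and S. Pan. Exact penalty decomposition method for zero-norm minimization based on MPEC formulation. arXiv:1412.4452, 2014.

[3] P. S. Bradley, O. L. Mangasarian, and J. B. Rosen. Parsimonious least norm approximation. *Computational Optimization and Applications*, 11:5–21, 1998. Mathematical Programming Technical Report 97-03, University of Wisconsin.

[4] J. V. Burke. Calmness and exact penalization. *SIAM Journal on Control and Optimization*, 29:493–497, 1991.

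[5] X. Chen, F. Xu, and Y. Ye. Lower bound theory of nonzero entries in solutions of $\ell_2$-$\ell_p$ minimization. *SIAM Journal on Scientific Computing*, 32:2832–2852, 2010.

[6] F. H. Clarke. A new approach to Lagrange multipliers. *Mathematics of Operations Research*, 1:165–174, 1976.

[7] M. P. Friedlander, S. Kubal, Y. Plan, and M. S. Scott. Average-case thresholds for exact regularization of linear programs. arXiv:2510.13083, 2025.

[8] G. M. Fung and O. L. Mangasarian. Equivalence of minimal $\ell_0$- and $\ell_p$-norm solutions of linear equalities, inequalities and linear programs for sufficiently small $p$. *Journal of Optimization Theory and Applications*, 151:1–10, 2011.

[9] H. A. Le Thi, T. Pham Dinh, H. M. Le, and X. T. Vo. DC approximation approaches for sparse optimization. *European Journal of Operational Research*, 244:26–46, 2015.

[10] Y. Liu, S. Bi, and S. Pan. Equivalent Lipschitz surrogates for zero-norm and rank optimization problems. arXiv:1804.11062, 2018.

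[11] M. Malek-Mohammadi, M. Babaie-Zadeh, A. Amini, and C. Jutten. Recovery of low-rank matrices under affine constraints via a smoothed rank function. arXiv:1308.2293, 2013.

[12] J. Peng, S. Yue, and H. Li. NP/CLP equivalence: A phenomenon hidden among sparsity models for information processing. arXiv:1501.02018, 2015.

[13] F. Riesz. Sur un théorème de maximum de MM. Hardy et Littlewood. *Journal of the London Mathematical Society*, 7:10–13, 1932.

[14] F. Rinaldi, F. Schoen, and M. Sciandrone. Concave programming for minimizing the zero-norm over polyhedral sets. *Computational Optimization and Applications*, 46:467–486, 2010.

[15] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, Princeton, New Jersey, 1970.

[16] D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 51:385–463, 2004.

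[17] L. Yang, X. Chen, and S. Xiang. Sparse solutions of a class of constrained optimization problems. arXiv:1907.00880, 2019.
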